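# Integrating Hidden Common Causes into Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient reinforcement-learning algorithms for factored domains usually assume that the factors of the next state are independent given the current state and action. One unobserved influence is enough to break this assumption. We study domains with $n$ Boolean factors and a hidden common cause that takes $m$ values and is drawn afresh at each step. Every conditional probability is an unknown polynomial of degree at most $k$ in the current state.

We give a KWIK learner for these dynamics whose sample complexity and running time are $n^{O(km)}$ times a fixed polynomial in the other parameters. It needs no separation, rank or coverage assumption. Its output is only a sampler, which suffices for a sample-based planner. With known rewards, the combined agent is PAC-MDP for fixed $k$ and $m$, using computation exponential in the horizon.

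We also prove that the exponent $km$ is optimal up to a constant factor. When $n$ is large relative to $k$ and $m$, every agent can be forced to take $\lfloor n^{km/4-1}\rfloor$ bad steps, even at constant accuracy and with unlimited computation. This lower bound uses low-degree tables with many parents. For tables with at most $k$ parents, our lower bound has an exponent of order $k\sqrt m$.

## Introduction

Model-based reinforcement learning (RL) copes with exponentially many states by dividing the work. A KWIK learner (Li, Littman, and Walsh 2008) acquires a compact model and reports where that model cannot yet be trusted. A planner then acts optimistically on it. Walsh, Goschin, and Littman (2010) showed that the planner can be sample-based, so that neither part depends directly on the number of states.

That architecture reaches only as far as its learners do, and its two standard examples make opposite assumptions about randomness. In a Dynamic Bayesian Network (DBN), each factor has private noise and none is shared. In Stochastic STRIPS, a single shared draw selects an outcome and there is no private noise. Many environments have both. A power surge, for instance, raises the failure probability of every machine in a room, yet the machines still fail individually and the agent never sees the surge.

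In such an environment the next state is drawn from a mixture of product distributions. Known algorithms for these mixtures take many samples from one distribution. An RL agent faces a different mixture in each state, may never visit a state twice, and must make certified predictions at states it has only imagined. The parameters need not even be identifiable.

Our starting point is the remark of Walsh, Goschin, and Littman that a sample-based planner never looks at parameters. They applied it to learners that had parameters anyway. We use it to abandon parameter estimation. Our learner tracks low-order correlations as functions of the state and converts them directly into samples.

Our main result determines the cost of a hidden common cause, up to a constant factor in the exponent, for Boolean domains with degree-$k$ tables. We obtain it by (1) proving an unconditional lower bound with an exponent of order $km$ for large $n$, (2) introducing Chain Sampling, which samples from a mixture of $m$ product distributions given approximate moments of order below $2m$, and (3) building from it a KWIK learner and a PAC-MDP agent with exponent $O(km)$. The hard domains have short descriptions and are trivial to plan in once known, so their difficulty lies entirely in exploration.

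## Learning Compact Models

We begin with the learning criteria and then define the class of domains.

### Model-Based Reinforcement Learning and KWIK

An MDP has states $S$, actions $A$, transitions $T$, rewards in $[0,1]$, and discount factor $\gamma$. Throughout, the reward function is known and efficiently computable. We write $H=1/(1-\gamma)$ and multiply all values by $1-\gamma$, so that they lie in $[0,1]$. Total variation distance is denoted $\mathrm{TV}$.

**Definition 1.** *Let $V^{\mathcal A}(h_t)$ be the value of agent $\mathcal A$ after history $h_t$. Step $t$ is an **$\epsilon$-mistake** if $V^{\mathcal A}(h_t)<V^*(s_t)-\epsilon$. The agent is **PAC-MDP** if, with probability $1-\delta$, its number of $\epsilon$-mistakes is polynomial in $1/\epsilon$, $1/\delta$, $H$ and the size of the compact model.*

A KWIK learner receives state–action pairs chosen by an adaptive adversary. It answers each with a distribution, represented by a sampler, or with $\perp$. After $\perp$ it observes one draw from $T(\cdot\mid s,a)$. It has *accuracy* $\epsilon$ and *KWIK bound* $B$ if, with probability $1-\delta$, all its predictions are within $\epsilon$ in total variation and it answers $\perp$ at most $B$ times.

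### Factored-State MDPs with a Hidden Cause

Let $S=\{-1,1\}^n$ with $n\ge2$. Each function on $S$ has a unique multilinear expansion in the monomials $\chi_J(z)=\prod_{j\in J}z_j$, and its *degree* is the degree of this expansion.

**Definition 2.** *For $k,m\ge1$, an MDP has **$(k,m)$ dynamics** if, for each action $a$,*

$$T(z\mid s,a)=\sum_{i=1}^m p_i^a(s)\prod_{j=1}^n\frac{1+\theta_{ij}^a(s)z_j}{2},$$

*where $p^a(s)$ is a probability vector, $\theta^a_{ij}(s)\in[-1,1]$, and all the functions $p_i^a$ and $\theta_{ij}^a$ have degree at most $k$.*

The index $i$ is the hidden cause. The learner knows $k$ and $m$ but nothing else about $T$.

Degree $k$ covers tables with $k$ unknown parents and decision trees of depth $k$. It also covers additive influences, such as a failure rate that is affine in the number of failed neighbors. Ordinary DBNs have $m=1$. A Stochastic STRIPS operator with $m-1$ unknown outcomes and a precondition of at most $k$ literals is another special case: each $\theta^a_{ij}$ is $1$, $-1$ or $s_j$, and one extra outcome represents failure.

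## A Negative Case for Exploration

We first show what any agent must pay.

**Theorem 1.** *Let $k,m\ge1$, and choose $(d,c)$ in one of the following ways.*

*(a) $d=m$ and $c=8^{-m}$.*

*(b) $d=\lceil\sqrt m/4000\rceil$ and $c=1/2$, provided $m$ exceeds an absolute constant.*

*(c) $d=\lfloor\sqrt m\rfloor$ and a suitable $c\in(0,1)$ depending only on $m$.*

*For every $n\ge(8km/c)^8$, there is a family of MDPs with $(k,m)$ dynamics, $|A|\le n$ and $H\le32\sqrt n$, such that:*

1. *Every agent, on some member of the family, makes at least $\lfloor n^{kd/4-1}\rfloor$ $\frac14$-mistakes with probability at least $1/2$.*
2. *Every KWIK learner for the family with accuracy below $c/2$ and $\delta\le1/10$ has KWIK bound at least $n^{kd/4-1}$.*

*In case (c), the hidden cause has no parents and each factor has at most $k$ parents in the current state.*

Case (a) will match our upper bound. Case (b), with $k=1$ and $m$ of order $n^{1/8}$, gives a lower bound of $\exp(n^{\Omega(1)})$ for polynomial-size models at constant accuracy. Case (c) shows that the exponent must grow polynomially with $m$ even at bounded in-degree.

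### The Lock Domain

Put $K=\lfloor\sqrt{n/2}\rfloor\ge\sqrt n/2$ and $L=\lceil4/c^2\rceil\le n^{1/4}$. The state holds a *key* $x\in[K]^K$, stored in $K$ one-hot blocks, and a shift register containing the last $L$ *readings*, each in $\{-1,1\}^m$. This takes $K^2+mL\le n$ factors. The remaining factors are constant.

Action $(b,l)$ sets $x_b=l$ and leaves the other blocks alone. Every action also pushes a new reading into the register. Each factor outside the new reading is set to a constant or copied from one factor.

The family contains an MDP $M_\sigma$ for each secret $\sigma\in[K]^K$, in which the new reading has a law $D_{\sigma,x}$ depending on the current key. It also contains a null MDP $M_0$, in which the law is always $D_0$. Write $\Delta_\sigma(x)=\mathrm{TV}(D_{\sigma,x},D_0)$. We will arrange that, for a distribution $D_1$ and a number $\rho$,

$$D_{\sigma,\sigma}=D_1,\qquad \mathrm{TV}(D_1,D_0)\ge c,\qquad \mathbb E_\sigma\Delta_\sigma(x)\le\rho\ \text{ for all }x,\tag{1}$$

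where $\sigma$ is uniform in the expectation.

Fix an event $G$ with $D_1(G)-D_0(G)\ge c$. The reward is $1$ if the fraction of stored readings in $G$ is at least $D_0(G)+c/2$, and is $0$ otherwise. Set $H=16(K+L)\le32\sqrt n$.

**Lemma 1.** *If (1) holds, then both conclusions of Theorem 1 hold with $1/(n\rho)$ in place of $n^{kd/4-1}$.*

*Proof.* By Chebyshev's inequality, a register filled independently from $D_1$ has expected reward at least $3/4$. One filled from $D_0$ has expected reward at most $1/4$. In $M_\sigma$, one can enter the secret and refill the register in $K+L$ steps, and $\gamma^{K+L}\ge15/16$. Thus $V_\sigma^*\ge11/16$, while every policy in $M_0$ has value at most $5/16$.

Fix a history $h_t$, and couple the agent's continuations in $M_\sigma$ and $M_0$ until their readings first differ. This gives

$$V_\sigma^{\mathcal A}(h_t)-V_0^{\mathcal A}(h_t)\le\mathbb E_{M_0}\Big[\sum_{j\ge0}\gamma^j\Delta_\sigma(x_{t+j})\ \Big|\ h_t\Big].$$

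The right side is nonnegative and has mean at most $H\rho$ over $\sigma$. If step $t$ is not a $\frac14$-mistake in $M_\sigma$, the left side is at least $1/8$. For each history, this can happen for at most a fraction $8H\rho$ of the secrets.

The laws of the first $t_0$ steps in $M_\sigma$ and $M_0$ are at total variation distance at most $t_0\rho$, on average over $\sigma$. So for a uniform secret, the probability in $M_\sigma$ that one of these steps is not a mistake is at most $9Ht_0\rho$. Since $18H\le n$, this is at most $1/2$ for $t_0=\lfloor1/(n\rho)\rfloor$. The same bound then holds for some fixed secret.

For the second conclusion, fix an action and the register contents, and present each key once. Stop the learner if it answers $\perp$ more than $B$ times. In $M_0$, it finishes with all predictions accurate with probability at least $9/10$.

A uniform secret is among the first $B$ keys answered by $\perp$ with probability at most $B/K^K$. This is at most $B\rho/c$, because (1) implies $\rho\ge c/K^K$. Coupled runs in $M_0$ and $M_\sigma$ separate with probability at most $B\rho$.

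If the null run succeeds and neither of these events occurs, the prediction at key $\sigma$ is inaccurate in $M_\sigma$. Hence $9/10-2B\rho/c\le1/10$, so $B\ge0.4c/\rho\ge1/(n\rho)$. □

### Moving a Mixture Almost Invisibly

We need a mixture whose parameters move linearly in a scalar $u$ while its law changes only at high order in $u$. The idea is to discretize a change of variables, which leaves an integral unchanged.

We use the following facts about Gauss–Legendre quadrature (Szegő 1975). There are nodes $\xi_1,\dots,\xi_m\in(-1,1)$ and positive weights $w_i$, symmetric about zero, such that

$$\sum_iw_if(\xi_i)=\tfrac12\int_{-1}^1f(\xi)\,d\xi\qquad\text{whenever }\deg f\le2m-1.\tag{2}$$

For $f=\xi^{2m}$, the two sides differ by $4^m\big/\big((2m+1)\binom{2m}{m}^2\big)$. By Bruns' inequalities, consecutive angles $\arccos\xi_i$ differ by at least $\pi/(2m+1)$.

Let $\psi$ be a polynomial of degree $g+1$, where $1\le g\le m$, that is nondecreasing on $[-1,1]$ and has $\psi(\pm1)=\pm1$. For $u\in[0,1]$, put

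$$\phi_u(\xi)=(1-u)\xi+u\psi(\xi).$$

Define $D_u$ by drawing $i$ with probability $w_i\phi_u'(\xi_i)$ and then drawing $m$ independent signs with mean $\phi_u(\xi_i)$. These probabilities are nonnegative and sum to one by (2). All the parameters are affine in $u$.

**Lemma 2.** *With $d=\lceil m/g\rceil$, we have $\mathrm{TV}(D_u,D_0)\le(4mu)^d$.*

*Proof.* Fix a reading $z$ and let $F(y)=\prod_{j\le m}(1+yz_j)/2$. Then $D_u(z)$ is the left side of (2) for $f=\phi_u'\cdot(F\circ\phi_u)$. The right side is $\frac12\int_{-1}^1F$, which does not depend on $u$.

The coefficient of $u^j$ in $f$ has degree at most $m+jg$ in $\xi$. For $j<d$ this is at most $2m-1$, so (2) applies to it. The coefficients of $u,\dots,u^{d-1}$ in $D_u$ therefore vanish.

The weight vector and the $m$ single-sign laws are each affine in $u$, with constant term of $\ell_1$ norm $1$ and slope of $\ell_1$ norm at most $2$. So the coefficient of $u^j$ in $D_u$ has $\ell_1$ norm at most $\binom{m+1}{j}2^j\le(4m)^j/j!$. Summing over $j\ge d$ and halving proves the claim when $4mu\le1$. Otherwise it is trivial. □

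### Proof of Theorem 1

Let $e_b(s)\in\{0,1\}$ indicate that bit $\sigma_b$ of block $b$ is on. This function has degree one. By Lemma 1, it suffices to establish (1) with $\rho=n^{-kd/4}$.

In cases (a) and (b), take $D_{\sigma,x}=D_u$ with $u=(X/K)^k$ and $X=\sum_be_b(s)$. These are $(k,m)$ dynamics. For a fixed key and a uniform secret, $X$ is binomial with mean one. Its factorial moments are at most one, so $\mathbb EX^q$ is at most the number of partitions of a $q$-element set, which is at most $q^q$. With $d$ as in Lemma 2,

$$\mathbb E_\sigma\Delta_\sigma(x)\le(4m)^d(kd/K)^{kd}\le(4km^2/K)^{kd}\le n^{-kd/4}.$$

It remains to choose $\psi$ so that $D_1$ is far from $D_0$.

*Case (a).* Take $\psi(\xi)=\xi+(1-\xi^2)/2$, so that $g=1$ and $d=m$. The means of $\prod_jz_j$ under $D_1$ and $D_0$ differ by the quadrature error of $\psi'\psi^m$. This polynomial has degree $2m+1$, and its top term contributes no error, by symmetry. Its coefficient of $\xi^{2m}$ is $(2m+1)(-1/2)^m$. The means therefore differ by $2^m/\binom{2m}{m}^2\ge4\cdot8^{-m}$, which gives $\mathrm{TV}(D_1,D_0)\ge8^{-m}$.

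*Case (b).* Let $r$ be an odd integer within $1$ of $1000\sqrt m$, and let $C_r$ be the Chebyshev polynomial of degree $r$. Take $\psi'$ proportional to the Jackson kernel $(C_r(\xi)/\xi)^4$. Then $g=4r-4\le4000\sqrt m$, and $g\le m$ for large $m$.

Since $|C_r(\sin t)|=|\sin rt|$, we have $|C_r(\xi)/\xi|\le\min(r,1/|\xi|)$ on $[-1,1]$. We also have $|C_r(\xi)/\xi|\ge2r/\pi$ when $|\xi|\le1/r$. By (2),

$$\sum_iw_i\psi'(\xi_i)\xi_i^2\le\frac{8r/3}{(2/r)(2r/\pi)^4}\le\frac9{r^2}.$$

Under $D_1$, the nodes with $|\xi_i|\le6/r$ thus carry probability at least $3/4$. By the spacing of the angles, there are at most $18m/r+1$ of them.

Consider the event that the number of positive signs is within $\sqrt m$ of $m(1+\psi(\xi_i))/2$ for one of these nodes. By Chebyshev's inequality, its $D_1$-probability is at least $9/16$. Under $D_0$, (2) and the beta integral show that this number is uniform on $\{0,\dots,m\}$. The event then has probability at most $(18m/r+1)(2\sqrt m+1)/(m+1)$, which is below $1/16$ for large $m$. Hence $\mathrm{TV}(D_1,D_0)\ge1/2$.

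*Case (c).* We use a moment-matching mixture of the kind introduced by Chen and Moitra (2019). Let the hidden cause $(y,j)$ be uniform on $[d]^2$. For $l\in[d]$, put $\beta_l=\lambda(y+v_y\mathbf 1[l=j])$. For $J\subseteq[d]$ of size $q\ge1$,

$$\mathbb E\prod_{l\in J}\beta_l=\frac{\lambda^q}{d}\sum_{y=1}^d\Big(y^q+\frac qd\,v_yy^{q-1}\Big).$$

Solve a Vandermonde system for $v$ so that this is $0$ for $q<d$ and $\lambda^d$ for $q=d$. Then choose $\lambda>0$ small enough that $|\beta_l|\le1$ always.

Divide the first $kd$ blocks into $d$ groups of size $k$. For $l\le d$, give sign $l$ of the reading the mean $\beta_l\prod_be_b(s)$, with the product taken over group $l$. The other signs are fair. Let $D_0$ be uniform. The reading has law $D_0$ unless all $kd$ blocks match the secret, and in that case its distance from $D_0$ is $c=\lambda^d/2$. Thus $\mathbb E_\sigma\Delta_\sigma(x)\le K^{-kd}\le n^{-kd/4}$. □

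## Chain Sampling

We turn to the upper bound, starting with a single state. Let $P$ be a mixture of product distributions with weights $p_i$ and mean vectors $\theta_1,\dots,\theta_m\in[-1,1]^n$. We are given estimates $\hat\mu_J$ of $\mathbb E_P\chi_J$ for $|J|\le2m-1$, each with error at most $\eta$. We want to sample approximately from $P$.

For a multilinear polynomial $f=\sum_Jf_J\chi_J$, write $\|f\|=\sum_J|f_J|$. If $\deg f\le2m-1$, define $\hat{\mathbb E}f=\sum_Jf_J\hat\mu_J$, so that $|\hat{\mathbb E}f-\mathbb E_Pf|\le\eta\|f\|$. If $f$ and $g$ use disjoint sets of variables, then

$$\mathbb E_P[fg]=\sum_ip_if(\theta_i)g(\theta_i).\tag{3}$$

For an assignment $x$ to a set $I$ of coordinates, let $1_x(z)=\prod_{j\in I}(1+x_jz_j)/2$ and $P(x)=\mathbb E_P1_x$.

### Low-Degree Substitutes for Indicators

By (3), a polynomial matters only through its values at $m$ points. The next lemma replaces the indicators by low-degree polynomials. There can be exponentially many indicators, but the bound is on the *sum* of the norms.

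**Lemma 3.** *Let $W=(2n+1)^{m-1}$. For every $I\subseteq[n]$, there are multilinear polynomials $q_x$, indexed by $x\in\{-1,1\}^I$, in the variables $I$ and of degree below $m$, such that*

$$q_x(\theta_i)=1_x(\theta_i)\ \text{ for all }i,\qquad\sum_x\|q_x\|\le W.$$

*Proof.* We use induction on $m$. For $m=1$, take the constant $q_x=1_x(\theta_1)$. For $m>1$, telescoping gives

$$1_x(z)=1_x(\theta_1)+\sum_{j\in I}1_{x_{<j}}(\theta_1)\,\frac{x_j(z_j-\theta_{1j})}{2}\,1_{x_{>j}}(z).$$

Obtain $q_x$ by replacing each $1_{x_{>j}}$ with its substitute for the points $\theta_2,\dots,\theta_m$. The values at those points are unchanged. The value at $\theta_1$ is also unchanged, because every summand vanishes there. The result is multilinear and has degree below $m$.

For each $j$, the numbers $1_{x_{<j}}(\theta_1)$ sum to one, and the middle factor has norm at most one for either value of $x_j$. The total norm is therefore at most $1+2n(2n+1)^{m-2}\le W$. □

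### The Algorithm

The substitutes depend on the unknown $\theta_i$, so we search for polynomials that behave like them. Updating a single polynomial after each new coordinate could multiply the existing error at every step. Instead, we solve for the entire chain of polynomials each time. Their norms are limited by the sampler's own prefix probabilities $\hat P$, which makes the errors summable over all prefixes.

Set

$$\Lambda=\frac{3n^2W}{\epsilon},\qquad \eta=\frac{\epsilon}{18n^2\Lambda W}=\frac{\epsilon^2}{54n^4W^2}.\tag{4}$$

For a prefix $x$ of length $t$, put $b_j=\Lambda\hat P(x_{\le j})$ for $0\le j\le t$, and let $f_0=1$. The program $\mathrm{LP}(x)$ asks for multilinear polynomials $f_1,\dots,f_t$ of degree below $m$, with $f_j$ in the variables $z_1,\dots,z_j$. Write

$$r_j=f_{j-1}\cdot\frac{1+x_jz_j}{2}-f_j.$$

The constraints, for $1\le j\le t$, are

$$\|f_j\|\le b_j,\qquad |\hat{\mathbb E}[r_j\chi_J]|\le\eta(b_{j-1}+b_j)\quad\text{for all }J\subseteq\{j+1,\dots,n\},\ |J|<m.$$

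This is a linear program of size $n^{O(m)}$ that uses only the given moments. Fix a deterministic polynomial-time solver for it.

**Algorithm 1** Chain Sampling

1. Start with the empty prefix $x$ and $\hat P(x)=1$.
2. For $t=0,\dots,n-1$:
   - If $\mathrm{LP}(x)$ is feasible, set $v(x)=\hat{\mathbb E}[f_t\cdot(1+z_{t+1})/2]$. Otherwise set $v(x)=0$.
   - Clip $v(x)/\hat P(x)$ to $[0,1]$ and round it down to $\lceil\log_2(3n/\epsilon)\rceil$ binary places. Call the result $\pi$.
   - Set $\hat P(x{+})=\pi\hat P(x)$ and $\hat P(x{-})=(1-\pi)\hat P(x)$.
   - Append $+1$ to $x$ with probability $\pi$, and $-1$ otherwise.
3. Return $x$.

Extensions of a prefix with $\hat P(x)=0$ are assigned probability zero.

**Proposition 1.** *Let $0<\epsilon<1$. If the moment errors are at most the $\eta$ in (4), then the output law of Algorithm 1 satisfies $\mathrm{TV}(\hat P,P)\le\epsilon$. Each sample takes time $n^{O(m)}$ times a polynomial in the bit length of the input numbers.*

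*Proof.* Fix $t<n$. All sums over $x$ below range over prefixes of length $t$.

*Infeasible prefixes are rare.* Suppose that $\|q_{x_{\le j}}\|\le b_j$ for all $1\le j\le t$, and take $f_j=q_{x_{\le j}}$. Each $r_j$ vanishes at every $\theta_i$, so (3) gives $\mathbb E_P[r_j\chi_J]=0$. Since $\|r_j\|\le b_{j-1}+b_j$, this choice is feasible.

An infeasible $x$ must therefore have a nonempty prefix $y$ with $\hat P(y)<\|q_y\|/\Lambda$. Summing over such $y$ at each length and applying Lemma 3,

$$\sum_{x\text{ infeasible}}\hat P(x)\le\frac{nW}{\Lambda}=\frac{\epsilon}{3n}.\tag{5}$$

*Feasible solutions have small total error.* Take any solution of $\mathrm{LP}(x)$ and let $y=x{+}$. Telescoping and then applying (3),

$$P(y)-\mathbb E_P\Big[f_t\frac{1+z_{t+1}}2\Big]=\sum_{j=1}^t\mathbb E_P[r_j1_{y_{>j}}]=\sum_{j=1}^t\mathbb E_P[r_jq_{y_{>j}}].$$

The constraints imply $|\mathbb E_P[r_j\chi_J]|\le2\eta(b_{j-1}+b_j)$ for each monomial $\chi_J$ of $q_{y_{>j}}$. Hence

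$$|v(x)-P(x{+})|\le\eta b_t+2\eta\sum_{j=1}^t(b_{j-1}+b_j)\|q_{y_{>j}}\|.$$

The budgets $b_{j-1}$ and $b_j$ depend only on coordinates up to $j$, while $q_{y_{>j}}$ depends only on later coordinates. The sums over $x$ therefore factor:

$$\sum_xb_t=\Lambda,\qquad\sum_xb_j\|q_{y_{>j}}\|\le\Lambda W,\qquad\sum_xb_{j-1}\|q_{y_{>j}}\|\le2\Lambda W.$$

It follows that

$$\sum_{x\text{ feasible}}|v(x)-P(x{+})|\le\eta\Lambda(1+6tW)\le6n\eta\Lambda W=\frac{\epsilon}{3n}.\tag{6}$$

*Errors add across coordinates.* Define $\omega(x)=|\hat P(x{+})-\min(P(x{+}),\hat P(x))|$. If $\omega(x)$ were zero, the absolute errors at the two children of $x$ would sum to exactly $|\hat P(x)-P(x)|$. In general, then,

$$|\hat P(x{+})-P(x{+})|+|\hat P(x{-})-P(x{-})|\le|\hat P(x)-P(x)|+2\omega(x).$$

We always have $\omega(x)\le\hat P(x)$. For feasible $x$, clipping is 1-Lipschitz, so

$$\omega(x)\le|v(x)-P(x{+})|+\frac{\epsilon}{3n}\hat P(x).$$

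By (5) and (6), $\sum_x\omega(x)\le\epsilon/n$. The $\ell_1$ error thus grows by at most $2\epsilon/n$ per coordinate, which proves the accuracy claim.

Finally, rounding keeps every prefix probability to $O(n\log(n/\epsilon))$ bits, so the $n$ linear programs can be solved in the stated time. □

## Learning with Sample-Based Planners

We now supply Chain Sampling with moments at states the agent may never have visited, and connect it to a planner. The notation $\tilde O$ hides factors polylogarithmic in $|A|$, $H$, $1/\epsilon$ and $1/\delta$.

**Theorem 2.** *Let $k$ and $m$ be known, and let $0<\epsilon,\delta<1$.*

1. *The class of $(k,m)$ dynamics has a KWIK learner with bound $|A|\,n^{O(km)}\tilde O(\epsilon^{-4})$. Each update, and each sample from a prediction, takes time $n^{O(km)}\tilde O(1)$.*
2. *With known rewards, KWIK-Rmax using this learner and Sparse Sampling makes at most $|A|\,n^{O(km)}\tilde O((H/\epsilon)^5)$ $\epsilon$-mistakes, with probability at least $1-\delta$. At each step it makes $(2|A|H/\epsilon)^{O(H\log(2H/\epsilon))}$ calls to the learner.*

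In the setting of Theorem 1(a), with $\delta$ constant, both sample bounds are $n^{O(km)}$. For $km\ge8$ and large $n$, the optimal KWIK and PAC-MDP bounds in that setting are therefore $n^{\Theta(km)}$.

### Proof of Theorem 2

*The learner.* We treat each action separately and omit it from the notation. For $|J|\le2m-1$, the moment

$$\mu_J(s)=\mathbb E[\chi_J(s')\mid s]=\sum_ip_i(s)\prod_{j\in J}\theta_{ij}(s)$$

has degree at most $2km$ in $s$. Let $\varphi(s)$ list the $N\le(n+1)^{2km}$ monomials of degree at most $2km$. Then $\mu_J(s)=\langle w_J,\varphi(s)\rangle$ for some vector $w_J$. Since $|\mu_J|\le1$, Parseval's identity gives $\|w_J\|_2\le1$. There are at most $N$ sets $J$.

After storing $t$ transitions $(s_l,s_l')$, define

$$\Sigma_t=I+\sum_{l\le t}\varphi(s_l)\varphi(s_l)^\top,\qquad \hat w_J=\Sigma_t^{-1}\sum_{l\le t}\varphi(s_l)\chi_J(s_l'),$$

$$\beta_t=\Big\lceil1+\sqrt{N\ln(1+t)+2\ln(N|A|/\delta)}\Big\rceil.$$

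**Algorithm 2** Hidden-Cause Learner, on input $s$

1. If $\beta_t^2\,\varphi(s)^\top\Sigma_t^{-1}\varphi(s)>\eta^2$, with $\eta$ from (4), answer $\perp$. Store the transition if one is observed.
2. Otherwise return Chain Sampling with $\hat\mu_J=\langle\hat w_J,\varphi(s)\rangle$.

We use Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011). For adaptively chosen inputs, conditionally centered 1-sub-Gaussian noise, and $\|w\|_2\le1$, it states that with probability $1-\delta'$ this ridge estimate satisfies

$$\|\hat w-w\|_{\Sigma_t}\le1+\sqrt{\ln\det\Sigma_t+2\ln(1/\delta')}\qquad\text{for all }t.$$

Our responses lie in $\{-1,1\}$, so the noise condition holds. Since $\operatorname{tr}\Sigma_t=N(1+t)$, we have $\det\Sigma_t\le(1+t)^N$. A union bound over moments and actions, followed by Cauchy–Schwarz, shows that with probability $1-\delta$,

$$|\hat\mu_J(s)-\mu_J(s)|\le\beta_t\sqrt{\varphi(s)^\top\Sigma_t^{-1}\varphi(s)}$$

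for all actions, sets $J$, times and states. On this event, Proposition 1 makes every prediction $\epsilon$-accurate. This includes predictions at states generated inside a planner.

Each of the first $t$ stored transitions multiplied the determinant by more than $1+\eta^2/\beta_t^2$. Therefore

$$\frac{t\eta^2}{2\beta_t^2}\le N\ln(1+t).$$

This bounds $t$ deterministically by $N^2/\eta^2$ times logarithmic factors, which is $n^{O(km)}\tilde O(\epsilon^{-4})$. The regression uses exact arithmetic on integer matrices of dimension $N$, so the time bound follows from Proposition 1. This proves part 1.

*The agent.* This part follows the KWIK-Rmax argument of Li (2009) and Walsh, Goschin, and Littman (2010). We give it in full for our setting.

Run the learner with accuracy $\alpha=\epsilon/(5H)$ and failure probability $\delta/2$, and let $B$ be its KWIK bound. The optimistic MDP $\hat M$ uses the predicted sampler where there is one. A pair answered by $\perp$ pays $1$ and leads to an absorbing state that pays $1$ forever. The learner is updated only when the agent actually executes such a pair.

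Given only a generative model, Sparse Sampling implements a stationary randomized policy $\pi$ with $V^\pi_{\hat M}\ge V^*_{\hat M}-\epsilon/5$ at every state. It does so within the number of calls stated in part 2 (Kearns, Mansour, and Ng 2002).

Call a step *sound* if all the learner's current predictions are $\alpha$-accurate. With probability $1-\delta/2$, every step is sound. At a sound step, coupling an optimal policy's runs in the true MDP and in $\hat M$ gives $V^*_{\hat M}\ge V^*-H\alpha$.

Let $\ell=\lceil H\ln(5/\epsilon)\rceil$, and let $\nu_t$ be the conditional probability of an update in the next $\ell$ steps. The agent follows $\pi$ until an update occurs, so a second coupling gives

$$V^{\mathcal A}(h_t)\ge V^\pi_{\hat M}(s_t)-H\alpha-\nu_t-\gamma^\ell\ge V^*(s_t)-\frac{4\epsilon}5-\nu_t.$$

A sound step that is an $\epsilon$-mistake thus has $\nu_t>\epsilon/5$.

Cover these steps greedily by disjoint windows of length $\ell$, each beginning at such a step. Given the past, each window contains an update with probability at least $\epsilon/5$, and there are at most $B$ updates. A Chernoff bound limits the number of windows to $O((B+\ln(2/\delta))/\epsilon)$ with probability $1-\delta/2$. Multiplying by $\ell$ proves part 2. □

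## Related Work and Conclusions

Efficient exploration in DBNs has been studied with known structure (Kearns and Koller 1999) and with unknown structure (Li, Littman, and Walsh 2008; Diuk, Li, and Leffler 2009; Rosenberg and Mansour 2021). Those models have no hidden variable shared by the factors. Walsh et al. (2009) learn the probabilities of correlated outcomes when the outcomes are given. Deng and Juba (2026) also learn the outcomes, offline and in polynomial time, when the effect distribution has constant support. With private noise, that support is exponential.

The closest work on distributions concerns mixtures of products learned from independent samples (Feldman, O'Donnell, and Servedio 2008). Chen and Moitra (2019) obtain time $O_m((n/\epsilon)^{O(m^2)})$. They also prove that $O(m)$th-order moments identify the mixture, at a precision whose exponent in $\epsilon$ grows with $m$. Matching our lower bound requires an exponent of $n$ that is linear in $m$. Proposition 1 provides this with a fixed exponent of $\epsilon$. Kwon et al. (2023) use moments of order $2m-1$ to explore tabular MDPs with hidden reward contexts, and prove a lower bound with an exponent of order $\sqrt m$.

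Several of our tools have precedents. Chaganty and Liang (2013) estimate moments of conditional mixtures by regression on lifted features. Lemma 3 is a multilinear relative of Kergin (1980) interpolation. Liu and Moitra (2025) solve convex programs during sampling to control compounding error, using conditional queries. Quadrature is a familiar source of moment-matching examples (Diakonikolas, Kane, and Stewart 2017). Hiding a secret behind a high power of a correlation appears in lower bounds for polynomial bandits (Huang et al. 2021).

We have shown that a hidden cause with $m$ values leaves degree-$k$ dynamics learnable in polynomial time for fixed $k$ and $m$, and that it multiplies the exponent by a factor of order $m$. Two gaps remain. For tables with at most $k$ parents, our bounds place the exponent between orders $k\sqrt m$ and $km$. The same gap remains for KWIK learning at constant accuracy. We also have not treated causes that persist across steps, which make the domain partially observable.
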